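# Convex Surrogates Are Optimal among Statistical Query Learners for Losses of Linear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen (2009) gave a single algorithm that minimizes every permissible convex surrogate over linear separators. In this paper, we ask whether anything beyond convex surrogates can be minimized when the learner may output any classifier it likes. We answer for every continuous, nonnegative margin loss of at most linear growth, in distribution-free learning with statistical queries. Given that some linear separator has small risk for such a loss, we determine exactly what an efficient learner can guarantee. The optimum is reached by minimizing the convex envelope of the loss and fitting a small decision tree to the resulting score. In particular, a loss can be minimized if and only if it has the same Bayes risk as its convex envelope. The lower bound is unconditional for statistical queries. For efficiently computable losses, it extends to all polynomial-time learners under a hardness assumption on noisy planted constraints. The proof constructs a polynomial that is almost zero under the uniform distribution, yet can approximate any prescribed bounded, centered law under distributions whose independence is an arbitrarily large multiple of its degree.

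**Index Terms**—Surrogate losses, Bregman divergences, linear separators, improper learning, statistical queries, bounded independence.

## 1 INTRODUCTION

A supervised learner is asked to predict about as well as the best member of a reference family, very often the linear separators (LS). Because the 0/1 loss is hard to minimize, performance is usually measured by a surrogate. Bartlett et al. [1] determined which surrogates are statistically sound, and their criterion does not require convexity. Nock and Nielsen [2] took up the algorithmic side. They singled out the permissible convex surrogates and gave one scheme that minimizes any of them. Those defined on the whole line grow linearly, like the hinge loss. This leaves the converse open. Nonconvex surrogates are attractive for their robustness, and a learner that is free to output trees, ensembles or networks might well compete with the best LS under such a loss.

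The known negative results are of three kinds. Worst-case hardness results restrict the output, to an LS [3], [4], [5] or to a function of constantly many halfspaces [6]. Lower bounds for surrogate minimization restrict the algorithm [7], [8]. The results closest to ours leave the output free [9], [10], [11], [12], but they concern losses that saturate, such as the 0/1 and sigmoidal losses. Saturation allows the planted separator to take huge values on a few examples at little cost. A loss of linear growth does not forgive this. To our knowledge, no lower bound for unrestricted outputs was known even for a bounded perturbation of the logistic loss.

In this paper, we settle the question in the statistical query (SQ) model [13], for all continuous losses $F\ge 0$ of at most linear growth. Let $\breve F$ be the convex envelope of $F$, and let $L_F(p)$ be its Bayes risk when the positive class has probability $p$. Suppose that some LS has $F$-risk at most $c$, and that the learner is judged by a loss $G$, which is continuous or is the 0/1 loss. Theorems 2 and 3 show that, for $c>\inf F$, the best risk an efficient SQ learner can guarantee is

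$$\Gamma(c)=\max\{\mathbb E\,L_G(\mathbf p):\ \mathbb E\,L_{\breve F}(\mathbf p)\le c\},\tag{1}$$

up to an arbitrarily small additive constant. Here $\mathbf p$ ranges over random variables in $[0,1]$. The promise about $F$ is thus worth no more than the same promise about $\breve F$. Under Assumption P of Section 2, and for efficiently computable $G$, the same threshold holds for all polynomial-time learners.

The upper bound uses standard tools. The lower bound faces the following obstacle. If the values of the reference separator lay in a fixed finite set, every function of it would be a polynomial of constant degree, and convex methods over products of variables could exploit it. Hard instances therefore need outliers. Yet linear growth requires the outliers to have a negligible first moment. Theorem 1 meets both requirements, and it is our main technical contribution. The reduction around it follows a known pattern: we plant constraints as Feldman et al. [14] do, and linearize a polynomial as Daniely [10] does.

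Section 2 fixes the model and Section 3 constructs the polynomial. Section 4 proves the matching bounds, Section 5 derives their consequences, and Section 6 lists what remains open.

## 2 DEFINITIONS

Examples $(\boldsymbol o,y)\in\{0,1\}^n\times\{-1,+1\}$ are drawn from an unknown distribution $\mathcal D$. A *classifier* is any function $H:\{0,1\}^n\to\mathbb R$. An *LS* is a classifier $H(\boldsymbol o)=\langle\boldsymbol\alpha,\boldsymbol o\rangle$ with $\boldsymbol\alpha\in[-1,1]^n$. Polynomially bounded coefficients reduce to this case by repeating variables.

Throughout, the *surrogate* $F:\mathbb R\to[0,\infty)$ is continuous and satisfies $F(z)=O(1+|z|)$. The *target* $G:\mathbb R\to[0,\infty)$ is either continuous or the 0/1 loss $1_{z\le0}$. We write

$$R_F(H)=\mathbb E_{\mathcal D}\,F(yH(\boldsymbol o)),\qquad \mathrm{opt}_F=\min_{H\in\mathrm{LS}}R_F(H).$$

The *convex envelope* $\breve F$ is the largest convex function below $F$. Equivalently,

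$$\breve F(s)=\inf\{\mathbb E F(Z):\ Z\text{ finitely supported},\ \mathbb EZ=s\}.\tag{2}$$

Borrowing a word from [2], we call *signature* of a loss its Bayes risk

$$L_G(p)=\inf_{z\in\mathbb R}\{pG(z)+(1-p)G(-z)\},\qquad p\in[0,1].$$

A signature is concave and upper semicontinuous, hence continuous. The maximum in (1) is thus taken over the convex hull of a compact plane curve, and a finitely supported $\mathbf p$ attains it. Since $L_{\breve F}(0)=\inf F$, the function $\Gamma$ is defined on $[\inf F,\infty)$. It is concave, nondecreasing, continuous and eventually constant.

A *statistical query* is a function of the example with values in $[-1,1]$. It is answered by its expectation, up to an adversarial error bounded by the *tolerance*. An *efficient SQ learner* makes at most $n^a$ queries of tolerance $n^{-a}$, for some constant $a$. Its computation and its output are unrestricted. A *polynomial-time learner* receives random examples and outputs a circuit with rational values. Learners must succeed with probability at least $2/3$. The losses and the accuracy are fixed, and all exponents may depend on them.

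Let $U$ be the uniform distribution on $\{-1,1\}^M$. A distribution $Q$ on this cube is *$r$-wise uniform* if $\hat Q(T)=\mathbb E_Q\prod_{j\in T}z_j$ vanishes whenever $1\le|T|\le r$. The distance $W_1$ between two laws on $\mathbb R$ is the least value of $\mathbb E|X-X'|$ over their couplings.

A *constraint* is a sequence $\xi=(i_j,s_j)_{j\le M}$ with $i_j\in\{1,\dots,N\}$ and $s_j=\pm1$. Given $Q$ and a secret $\sigma\in\{-1,1\}^{M\times N}$, a *planted* constraint has independent uniform indices and signs $s_j=z_j\sigma_{j,i_j}$, where $z\sim Q$ is independent of the indices. The following assumption is used only for polynomial-time learners.

**P.** *There is $\kappa>0$ such that the following holds for all $M$, all $r\ge2$ and every $r$-wise uniform $Q$ of full support. No algorithm running in time polynomial in $N$ distinguishes $\lfloor N^{\kappa r}\rfloor$ planted constraints, sharing a uniform secret, from as many uniform constraints, with advantage $1/2$ for all large $N$.*

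This is the $M$-partite form of the planted problem of [14], for which the best known algorithms need about $N^{(r+1)/2}$ constraints. Full support acts as noise and defeats Gaussian elimination. Sum-of-squares lower bounds for the related refutation problems appear in [15]. Whenever we invoke P, we also assume that $G$ is *efficiently computable*: each truncation $\min\{G,B\}$, with $B$ an integer, can be evaluated in polynomial time to any fixed accuracy.

## 3 POLYNOMIALS UNDER BOUNDED INDEPENDENCE

The construction starts from the product $x_1\cdots x_K$ of standard Gaussian variables. Let $\gamma$ be the law of $|x_1|$, and let $\nu$ be its size-biased version:

$$d\nu(x)=\sqrt{\pi/2}\;x\,d\gamma(x)=xe^{-x^2/2}dx,\qquad x>0.$$

The measure $\nu^K$ describes where the $L^1$ mass of the product lies. We call a polynomial *even* if it is even in each variable. We will show that even polynomials of degree $O(K)$ have almost none of their mass there.

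The reason is as follows. Under $\nu^K$, about $a^2K$ coordinates have size about $a$. Telling such a coordinate from a much smaller one costs degree about $a^{-2}$. Each scale therefore costs a fixed fraction of $K$, and there are arbitrarily many scales.

### 3.1 One Scale

Fix $h=2^{11}$.

**Lemma 1.** *Let $d\ge1$ be an integer, $a=(8h^2d)^{-1/2}$ and $B=[a,2a]$. There are reals $c_0,\dots,c_d$ and positive reals $t_0,\dots,t_d$ such that*

$$\sum_l c_l\,t_l^{2e}=1,\qquad e=0,1,\dots,d.\tag{3}$$

*Moreover, let $\gamma_l$ be the image of $\gamma|_B$ under $x\mapsto t_lx$, and let $b$ be the density of $\sum_l|c_l|\gamma_l$ with respect to $\gamma$. Then*

$$b\le 2h,\qquad \int b\,d\nu\le\frac4h\,\nu(B),\qquad d\cdot\nu(B)\ge\frac1{8h^2}.\tag{4}$$

**Proof.** Take $t_0=1/h$ and $t_l=(2l-1)h$ for $l\ge1$. Set

$$c_l=\prod_{k\ne l}\frac{1-t_k^2}{t_l^2-t_k^2}.$$

Equation (3) is Lagrange interpolation at the nodes $t_l^2$, evaluated at $1$. Clearly $0<c_0<1$. For $l\ge1$, the factor $k=0$ is at most $t_l^{-2}$, so

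$$|c_l|\le\frac1{t_l^2}\prod_{k\ge1,\,k\ne l}\frac{(k-\frac12)^2}{|k-l|(k+l-1)}=\frac{4}{t_l^2(2l-1)}\cdot\frac{\prod_{k=1}^d(k-\frac12)^2}{(d-l)!\,(d+l-1)!}.$$

The bound $\binom{2d}{d}\le4^d/\sqrt{\pi d}$ gives $\prod_k(k-\frac12)^2\le d!(d-1)!/\pi$. Also,

$$\frac{d!\,(d-1)!}{(d-l)!\,(d+l-1)!}=\prod_{i=1}^{l-1}\frac{d-i}{d+i}\le e^{-l(l-1)/d}.$$

Therefore

$$|c_l|\le\frac{2\,e^{-l(l-1)/d}}{h^2(2l-1)^3},\qquad l\ge1.\tag{5}$$

The density in question is

$$b(x)=\sum_l\frac{|c_l|}{t_l}\,e^{(x^2-x^2/t_l^2)/2}\,1_{x\in t_lB}.$$

Its term $l=0$ is at most $h$. For $l\ge1$ and $x\in t_lB$, we have $x^2/2\le2a^2t_l^2=l(l-1)/d+1/(4d)$. By (5), these terms sum to less than $1$, so $b\le2h$.

Because $d\nu/d\gamma$ is proportional to $x$,

$$\int b\,d\nu=\nu(B)\sum_l|c_l|t_l\le\frac{\nu(B)}h\Big(1+2\sum_{l\ge1}\frac1{(2l-1)^2}\Big)\le\frac4h\,\nu(B).$$

Finally, $\nu(B)\ge\frac32a^2e^{-2a^2}\ge a^2$. □

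### 3.2 Many Scales

The last bound in (4) does not deteriorate as $d$ grows, which lets the scales accumulate. We combine them by multiplying measures that annihilate polynomials, a device familiar from the method of dual polynomials [16].

**Lemma 2.** *For every integer $C\ge1$, there are $\beta>0$ and Borel sets $A_K\subset(0,\infty)^K$ with $\nu^K(A_K)\to1$ that have the following property. For all large $K$, every Borel set $A\subseteq A_K$ and every even polynomial $q$ of total degree at most $CK$,*

$$\Big|\int_Aq\,d\gamma^K\Big|\le e^{-\beta K}\int|q|\,d\gamma^K.\tag{6}$$

**Proof.** Let $J=8h^4C$. Apply Lemma 1 with degrees $d_1<\dots<d_J$, obtaining $B_j,b_j,c_{j,l},t_{j,l}$, and put $\nu_j=\nu(B_j)$. Choose the degrees to increase so fast that the $B_j$ are disjoint and

$$\nu_{j+1}\log_2(32h/\nu_{j+1})\le\nu_j/8.\tag{7}$$

These choices do not depend on $K$. Let $s_j=\lfloor\nu_jK/h^2\rfloor$, with $K$ large enough that $s_j\ge\nu_jK/(2h^2)$ for all $j$. For $x\in(0,\infty)^K$, let $S_j(x)=\{i:x_i\in B_j\}$. Define $A_K$ by the conditions

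$$|S_j(x)|\ge\frac{\nu_jK}2,\qquad\sum_ib_j(x_i)\le\frac{8\nu_jK}h,\qquad j=1,\dots,J.\tag{8}$$

By (4) and the law of large numbers, $\nu^K(A_K)\to1$. Fix $A\subseteq A_K$.

*Moving coordinates.* Let $m=(m_1,\dots,m_J)$ have integer entries $0\le m_j<2s_j$. We define a signed measure $\omega_m$. Start from $x$ distributed according to $\gamma^K|_A$. Independently for each $j$, choose a uniform subset $I_j\subseteq S_j(x)$ of size $m_j$. In the product $\bigotimes_i\delta_{x_i}$, replace the factor of each $i\in I_j$ by $\sum_lc_{j,l}\delta_{t_{j,l}x_i}$. Averaging over the subsets and integrating over $x$ gives $\omega_m$. In particular, $\omega_0=\gamma^K|_A$.

*Extrapolating.* Every polynomial $w$ of degree less than $s$ satisfies Newton's formula $w(0)=\sum_{k<s}\binom{-s}{k}\Delta^kw(s)$, where $\Delta$ is the forward difference. Here $|\binom{-s}k|\le2^{s+k-1}$, and the coefficients of $\Delta^k$ have absolute sum $2^k$. Hence there are weights $\Lambda_j$, supported on $\{0\}\cup\{s_j,\dots,2s_j-1\}$, that annihilate polynomials of degree less than $s_j$ and satisfy

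$$\Lambda_j(0)=1,\qquad\sum_{k\ne0}|\Lambda_j(k)|\le8^{s_j}.$$

Put $\Lambda(m)=\prod_j\Lambda_j(m_j)$. We claim that

$$\sum_m\Lambda(m)\int q\,d\omega_m=0.\tag{9}$$

It suffices to check this for a monomial $q=\prod_ix_i^{2e_i}$ and a fixed starting point $x$. Up to a factor independent of $m$, the contribution of $x$ to $\int q\,d\omega_m$ is $\prod_jw_j(m_j)$, where

$$w_j(m_j)=\mathbb E_{I_j}\prod_{i\in S_j(x)}\Big(1+1_{i\in I_j}\Big(\sum_lc_{j,l}t_{j,l}^{2e_i}-1\Big)\Big).$$

For $T\subseteq S_j(x)$, the probability that $T\subseteq I_j$ is a polynomial of degree $|T|$ in $m_j$. By (3), the degree of $w_j$ is therefore at most the number of $i\in S_j(x)$ with $e_i>d_j$. If this number were at least $s_j$ for every $j$, the degree of $q$ would exceed

$$2\sum_js_jd_j\ge\frac K{h^2}\sum_j\nu_jd_j\ge\frac{JK}{8h^4}=CK.$$

So some $\Lambda_j$ annihilates $w_j$, which proves (9).

*Bounding densities.* Since $m_j\le\nu_jK/4$, the first condition in (8) shows that any given set is chosen as $I_j$ with probability at most $m_j!\,(\nu_jK/4)^{-m_j}$. Fix disjoint sets $I_1,\dots,I_J$, replace each $c_{j,l}$ by its absolute value, and retain of the restriction on $x$ only that $x_i\in B_j$ for $i\in I_j$. The resulting measure has density $\prod_j\prod_{i\in I_j}b_j(x'_i)$ at $x'$. Summing over the sets gives

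$$\Big|\frac{d\omega_m}{d\gamma^K}(x')\Big|\le\prod_j\bigg(\frac{\sum_ib_j(x_i')}{\nu_jK/4}\bigg)^{m_j}.\tag{10}$$

Let $m\ne0$ be in the support of $\Lambda$, and let $j$ be the first index with $m_j\ne0$. By (7), at most $2\sum_{k\ge j}s_k\le4\nu_jK/h^2$ coordinates are moved. By (8) and $b_j\le2h$, the measure $\omega_m$ is thus carried by points with $\sum_ib_j(x_i')\le16\nu_jK/h$. At these points, factor $j$ of (10) is at most $(64/h)^{m_j}\le32^{-s_j}$. Each factor $k>j$ is at most $(8h/\nu_k)^{m_k}$. Consequently,

$$\sum_{m\ne0}|\Lambda(m)|\,\Big\|\frac{d\omega_m}{d\gamma^K}\Big\|_\infty\le\sum_j4^{-s_j}\prod_{k>j}\Big(1+8^{s_k}\Big(\frac{8h}{\nu_k}\Big)^{2s_k}\Big)\le\sum_j4^{-s_j}\prod_{k>j}\Big(\frac{32h}{\nu_k}\Big)^{2s_k}.$$

By (7), the binary logarithm of the last product is at most $2\nu_jK/(7h^2)\le s_j$. The whole sum is thus at most $J2^{-s_J}$, which is exponentially small in $K$. Isolating the term $m=0$ in (9) yields (6). □

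### 3.3 Planting a Spike

We now pass to the cube and dualize. The duality between $L^1$ inequalities and moment matching is the one used in [17], [18].

**Lemma 3.** *For every integer $C\ge1$ and every $\delta>0$, there are a polynomial $P$ of degree $K\ge1$ on some cube, a number $p\in(0,1/2]$, and a $CK$-wise uniform distribution $Q^*=pQ'+Q''$ such that:*

1. *$Q'$ is a probability measure under which $P$ has mean zero and $1\le|P|\le2$;*
2. *$Q''$ is a measure with $\frac12U\le Q''\le\frac32U$;*
3. *$\mathbb E_U|P|\le\delta p$.*

**Proof.** Take $K$ large in Lemma 2, and write $\theta=e^{-\beta K}$ and $P_0(x)=x_1\cdots x_K$. Under $\nu^K$, the variable $\log_2P_0$ lies within $K/2$ of its mean with probability tending to $1$. So there is $\ell>0$ for which

$$A=A_K\cap\{\ell<P_0<2\ell\}$$

has $\nu^K(A)\ge1/(2K)$. Extend $A$ to $\mathbb R^K$ by sign changes of the coordinates, and let $x$ be standard Gaussian. The definition of $\nu$ gives $\mathbb E|P_0|\le4K\ell\Pr[A]$. Averaging a polynomial over sign changes preserves its integral over $A$ and does not increase its $L^1$ norm. Hence (6) gives $|\mathbb E[1_Aq]|\le\theta\,\mathbb E|q|$ for all $q$ in the space $V$ of polynomials of degree at most $CK$.

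Approximate $1_A$ in $L^2$ by a continuous function $\chi$ with values in $[0,1]$, invariant under sign changes, and with compact support in $\{\ell<|P_0|<2\ell\}$. Then replace each $x_i$ by the normalized sum of its own block of $k$ uniform signs. As $k\to\infty$, the central limit theorem and the boundedness of all moments show that $\mathbb E[\chi q]$ and $\mathbb E|q|$ converge to their Gaussian values. The convergence is uniform on bounded subsets of $V$, because $V$ has finite dimension. For a good enough $\chi$ and a large enough $k$, we obtain

$$|\mathbb E_U[\chi q]|\le2\theta\,\mathbb E_U|q|\quad(q\in V),\qquad \mathbb E_U|P_0|\le5K\ell\,\mathbb E_U\chi.\tag{11}$$

The first inequality extends to every polynomial of degree at most $CK$ on the cube. Indeed, its conditional expectation given the block sums belongs to $V$, by symmetrization [19], and has no larger $L^1$ norm.

By the Hahn–Banach theorem, there is a function $\tau$ on the cube with $|\tau|\le2\theta$ such that $\chi-\tau$ is orthogonal to all these polynomials. The function

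$$1+\frac{\chi-\tau}{4\theta}$$

is therefore the density of a $CK$-wise uniform distribution $Q^*$. Let $pQ'$ have density $\chi/(4\theta)$, let $Q''$ have density $1-\tau/(4\theta)$, and put $P=P_0/\ell$.

Taking $q=1$ in (11) gives $p\le1/2$. Negating the first block negates $P$ and preserves $\chi$, so property 1 holds. Property 2 is immediate. Finally, $\mathbb E_U|P|\le20K\theta p$, which gives property 3 for large $K$. □

### 3.4 Prescribing the Law

A draw from $Q^*$ comes from $Q'$ with probability $p$, and we then call it a *spike*. Stopping a walk made of spikes produces any centered law, as in Skorokhod's embedding.

**Theorem 1.** *For every integer $C\ge1$ and every $\epsilon\in(0,1)$, there are $M,K\ge1$ and a polynomial $f$ of degree at most $K$ on $\{-1,1\}^M$ with the following properties. First, $\mathbb E_U|f|\le\epsilon$. Second, for every finitely supported law $\rho$ on $[-1,1]$ with mean zero, there is a $CK$-wise uniform distribution $Q_\rho$ of full support under which the law of $f$ is within $\epsilon$ of $\rho$ in $W_1$.*

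**Proof.** Let $\eta=\epsilon/23$ and apply Lemma 3 with $\delta=\eta^3$. Put $T=\lceil1/(p\eta^3)\rceil$, so that $Tp\le2/\eta^3$. On $T$ copies of the cube, define

$$f(z^1,\dots,z^T)=\eta\sum_{t=1}^TP(z^t).$$

Then $\mathbb E_U|f|\le2\eta$.

The law $\rho$ is a mixture of $\delta_0$ and of centered two-point laws, and the required properties are preserved by mixtures. For $\delta_0$, take $U$. It remains to treat a centered law on $\{v_-,v_+\}$ with $v_-<0<v_+$.

Draw the $z^t$ in order, and maintain a walk with $X_0=0$. While $X_{t-1}\in(v_-,v_+)$, draw $z^t$ from $Q^*$, and add $\eta P(z^t)$ to the walk if the draw is a spike. Once the walk has left the interval, freeze it and draw the remaining $z^t$ from $U$.

The resulting distribution $Q_\rho$ has full support. To see that it is $CK$-wise uniform, take a nonconstant multilinear monomial of degree at most $CK$ and consider the last copy that it involves. Given the past, that copy has law $Q^*$ or $U$, so the monomial has mean zero.

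Only draws that are not spikes contribute to $f-X_T$. Hence

$$\mathbb E|f-X_T|\le\tfrac32\eta T\,\mathbb E_U|P|\le3\eta.$$

The walk is a martingale bounded by $2$, and each step before it freezes has conditional variance at least $p\eta^2$. It is therefore still inside the interval at time $T$ with probability at most $4/(Tp\eta^2)\le4\eta$.

Let $Y=v_-$ if $X_T\le v_-$, and $Y=v_+$ otherwise. The overshoot is at most $2\eta$, so $\mathbb E|X_T-Y|\le10\eta$, and thus $|\mathbb EY|\le10\eta$. The $W_1$ distance between two laws on the same two points is the difference of their means. The law of $f$ is therefore within $3\eta+10\eta+10\eta=\epsilon$ of $\rho$. □

## 4 OPTIMAL LEARNING FOR ANY SURROGATE OF LINEAR GROWTH

### 4.1 The Algorithm

The algorithm chains the two kinds of classifiers studied in [2]. It fits an LS, and then a decision tree on its score, as in histogram binning [20]. We first discretize the envelope.

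**Lemma 4.** *For every $\eta>0$, there are a partition of $\mathbb R$ into finitely many intervals $I$ with rational endpoints, points $z_I$, and a convex piecewise linear function $\Psi\le F$ with rational coefficients, such that*

$$\breve F(yz_I)\le\Psi(yz)+\eta\qquad\text{for all }z\in I,\ y=\pm1.$$

**Proof.** Toward each of $\pm\infty$, the nonnegative convex function $\breve F$ either converges or eventually increases. So for a large integer $R$, we have $\breve F(yR)\le\breve F(yz)+\eta/2$ whenever $z\ge R$ and $y=\pm1$. Use the two rays with $z_I=\pm R$, and cut $(-R,R)$ into intervals so short that $\breve F(yz_I)\le\breve F(yz)+\eta/2$ holds on each of them as well.

For each $I$ and $y$, convex separation gives an affine function that is below $\breve F$ on $\mathbb R$ and above the constant $\breve F(yz_I)-\eta/2$ on $yI$. Multiply it by a factor slightly below $1$ and lower it slightly, so that its coefficients become rational. It stays below $\breve F$ because $\breve F\ge0$. Let $\Psi$ be the maximum of these functions. □

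> **Algorithm 1: ENVELOPE$(F,G,\eta)$**
>
> 1. Find an LS $H$ that minimizes $R_\Psi$ to within $\eta$.
> 2. Form the tree with one leaf $\{H(\boldsymbol o)\in I\}$ for each interval $I$.
> 3. Label the leaves so as to minimize $R_G$ to within $2\eta$, and output the tree.

**Theorem 2.** *Let $F$ be a continuous surrogate of at most linear growth, $G$ a target, and $\epsilon>0$. For $\eta$ small enough, ENVELOPE is an efficient SQ learner, runs in polynomial time, and achieves $R_G\le\Gamma(\mathrm{opt}_F)+\epsilon$ on every distribution.*

**Proof.** Step 1 minimizes a convex function on $[-1,1]^n$. Each coordinate of a subgradient is the expectation of a function bounded by a constant. Projected subgradient descent therefore succeeds in $O(n^2)$ steps with queries of tolerance $\Omega(1/n)$; see [21].

For step 3, continuity of $L_G$ and compactness give a finite set of rational labels that attains $L_G(p)$ to within $\eta$ for every $p$. It then suffices to estimate the mass of each class in each leaf to constant accuracy. All queries can be simulated with polynomially many examples.

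Let leaf $I$ have mass $\pi_I$ and a proportion $p_I$ of positive examples. By Lemma 4,

$$\sum_I\pi_IL_{\breve F}(p_I)\le R_\Psi(H)+\eta\le\mathrm{opt}_F+2\eta.$$

The output has $G$-risk at most $\sum_I\pi_IL_G(p_I)+2\eta\le\Gamma(\mathrm{opt}_F+2\eta)+2\eta$. The claim follows from the uniform continuity of $\Gamma$. □

### 4.2 The Lower Bound

A *template* is a finitely supported random triple $(g,y,Z)$, made of a group, a class and a real score, such that $(g,y)$ has rational probabilities and

$$\mathbb E[Z\mid g,y]=\mathbb E[Z\mid g].\tag{12}$$

The score may reveal a great deal about the class, provided that it does not do so through its mean. A distribution $\mathcal D$ *$\delta$-realizes* the template if it can be coupled with it, with the same class $y$, so that $\mathbb E|H(\boldsymbol o)-Z|\le\delta$ for some LS $H$. The next lemma shows that efficient learners cannot be guaranteed to use anything but the group.

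**Lemma 5.** *Fix a template, a target $G$ and $\delta,\epsilon>0$, and let $v=\mathbb E\,L_G(\Pr[y=1\mid g])$. No efficient SQ learner achieves $R_G\le v-\epsilon$ on all distributions that $\delta$-realize the template. Under P, and for efficiently computable $G$, neither does any polynomial-time learner.*

**Proof.** Let the learner's resources be bounded by $n^a$, with $a$ a positive integer. Choose an integer $C\ge3a$, and under P also require $C>a/\kappa$.

Write $\bar z_g=\mathbb E[Z\mid g]$. For each of the $k$ pairs $\iota=(g,y)$ of positive probability, let $\rho_\iota$ be the conditional law of $Z-\bar z_g$. It is centered by (12). After rescaling, Theorem 1 gives a polynomial $f$ of degree at most $K$ and $CK$-wise uniform distributions $Q_\iota$ for these laws, with both errors at most $\delta/k$. The product $Q=\bigotimes_\iota Q_\iota$ is $CK$-wise uniform and has full support. Let $M$ be its total number of coordinates.

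*The reduction.* We turn a constraint $\xi$ into an example without knowing the secret. Draw $(g,y)$. Keep the block of $\xi$ indexed by $(g,y)$ and redraw the other blocks uniformly, obtaining $\xi'$. The observation lists the indicators of the possible values of $g$, and of the possible values of $\xi'_T$ for each set $T$ of at most $K$ coordinates. Each indicator is repeated a sufficiently large constant number of times. Thus $n=\Theta(N^K)$. Let $\mathcal D_0$ and $\mathcal D_\sigma$ be the distributions obtained from uniform and from planted constraints.

Under $\mathcal D_\sigma$, the decoded signs $z'_j=s'_j\sigma_{j,i'_j}$ have law $Q_{(g,y)}$ in the block that was kept and are uniform in the others. Put

$$H=\bar z_g+\sum_\iota f(z'^{\,\iota}),$$

where $z'^{\,\iota}$ is block $\iota$ of $z'$. Each monomial of this sum depends on at most $K$ coordinates of $\xi'$. So $H$ is a linear combination of the indicators, with coefficients bounded independently of $N$ and $\sigma$. After the repetitions, it is an LS. By Theorem 1, $\mathcal D_\sigma$ $\delta$-realizes the template for every $\sigma$.

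Under $\mathcal D_0$, the constraint $\xi'$ is independent of $(g,y)$. Let $G_B=\min\{G,B\}$. Choose the integer $B\ge1$ so that $B\pi\ge G(0)$ for every nonzero conditional class probability $\pi$ of the template. Then $L_{G_B}$ and $L_G$ agree at each $\Pr[y=1\mid g]$. Hence every classifier has $R_{G_B}\ge v$ under $\mathcal D_0$.

*Statistical queries.* Averaging over the randomness of the reduction turns a query into a function $\psi(\xi)\in[-1,1]$. Planted constraints have density $\sum_T\hat Q(T)\prod_{j\in T}s_j\sigma_{j,i_j}$ with respect to uniform ones. The difference between the two expectations of $\psi$ is therefore

$$\sum_{|T|>CK}\hat Q(T)\,N^{-|T|}\sum_{i_T}\psi_{T,i_T}\prod_{j\in T}\sigma_{j,i_j},\qquad\psi_{T,i_T}=\mathbb E_{\rm unif}\Big[\psi\prod_{j\in T}s_j\ \Big|\ i_T\Big].$$

The monomials in $\sigma$ are orthonormal and $|\psi_{T,i_T}|\le1$. Over a uniform secret, this difference has mean square at most $2^MN^{-CK-1}$.

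Fix the learner's random bits and answer each query by its value under $\mathcal D_0$. The queries and the output $\hat H$ are then independent of $\sigma$. Append the query $G_B(y\hat H)/B$. By Chebyshev's inequality, some answer is off by more than $n^{-a}$ under $\mathcal D_\sigma$ with probability at most

$$(n^a+1)\,n^{2a}\,2^MN^{-CK-1}=O(1/N).$$

So for large $N$ there is a secret for which all answers are valid with probability above $1/2$ over the random bits. Against the oracle that gives these answers whenever they are valid, $R_G(\hat H)\ge v-Bn^{-a}>v-\epsilon$ with that probability. The learner fails.

*Polynomial time.* Run the learner for $n^a$ steps on examples produced by the reduction, taking the zero classifier if it gives no valid output. Estimate $R_{G_B}$ to within $\epsilon/3$ on constantly many fresh examples, with failure probability at most $0.01$. Answer "planted" if the estimate is below $v-\epsilon/2$. This happens with probability at least $0.65$ for planted constraints and at most $0.01$ for uniform ones. The test uses $O(N^{aK})=o(N^{\kappa CK})$ constraints, which contradicts P. □

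**Theorem 3.** *Let $F$ be a continuous surrogate of at most linear growth, $G$ a target, $c>\inf F$ and $\epsilon>0$. No efficient SQ learner achieves $R_G\le\Gamma(c)-\epsilon$ on all distributions with $\mathrm{opt}_F\le c$. Under P, and for efficiently computable $G$, neither does any polynomial-time learner.*

**Proof.** By continuity of $\Gamma$ and of the signatures, there is a finitely supported $\mathbf p$, with rational values and weights, such that

$$\mathbb E\,L_{\breve F}(\mathbf p)<c,\qquad\mathbb E\,L_G(\mathbf p)>\Gamma(c)-\epsilon/2.$$

Let $g=\mathbf p$, and let $y=1$ with conditional probability $g$. Choose numbers $\bar z_g$ that nearly attain $L_{\breve F}(g)$, so that $\mathbb E\breve F(y\bar z_g)<c$. By (2), we can choose the conditional law of $yZ$ given $(g,y)$ to be finitely supported with mean $y\bar z_g$, in such a way that $\mathbb EF(yZ)<c$. This is a template.

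Since $F$ is continuous and has at most linear growth, for each $\eta>0$ there is $\lambda$ such that

$$F(z')\le F(z)+\eta+\lambda|z'-z|$$

for all $z'\in\mathbb R$ and all $z$ in the support of $yZ$. For small $\delta$, every distribution that $\delta$-realizes the template therefore has $\mathrm{opt}_F\le c$. Apply Lemma 5 with $\epsilon/2$. □

## 5 CONSEQUENCES

In this section, *efficient* refers to SQ learners. Under P, and for efficiently computable targets, each statement also holds for polynomial-time learners. Surrogates remain continuous, nonnegative and of at most linear growth.

### 5.1 The Surrogates That Can Be Minimized

Say that $F$ *can be minimized* if, for every $\epsilon>0$, some efficient learner achieves $R_F\le\mathrm{opt}_F+\epsilon$ on all distributions.

**Corollary 1.** *Let $\lambda\ge0$. The guarantee $R_G\le\lambda\,\mathrm{opt}_F+\epsilon$ is efficiently achievable for every $\epsilon>0$ if and only if $L_G\le\lambda L_{\breve F}$. In particular, $F$ can be minimized if and only if $L_F=L_{\breve F}$.*

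**Proof.** If $L_G\le\lambda L_{\breve F}$, then $\Gamma(c)\le\lambda c$ and Theorem 2 applies. If $L_G(p)>\lambda L_{\breve F}(p)$ for some $p$, then $\Gamma(c)>\lambda c$ for $c$ slightly above $L_{\breve F}(p)$, and Theorem 3 applies. The last claim follows because $L_{\breve F}\le L_F$. □

For Lipschitz $F$, polynomially many examples suffice by uniform convergence, so the obstruction is computational.

The corollary also gives exact approximation ratios. For instance, start from the hinge loss $(1-z)_+$ and reduce the magnitude of its slope to $\theta\in(0,1)$ on $z\le-1$, in order to dampen outliers. The envelope is $\theta(1-z)_+$, and the two signatures are $2\min\{p,1-p\}$ and $2\theta\min\{p,1-p\}$. The best ratio is exactly $1/\theta$, and ordinary hinge minimization already attains it.

### 5.2 Permissible Losses and Their Links

Let $\phi$ be permissible in the sense of [2]. We only need that it is strictly convex on $[0,1]$, differentiable inside, and symmetric about $1/2$. Its Bregman divergence is $D_\phi(p\|q)=\phi(p)-\phi(q)-(p-q)\phi'(q)$. Let $u:\mathbb R\to(0,1)$ be a continuous map from scores to probabilities with $u(-z)=1-u(z)$. The associated composite loss [22] is

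$$F(z)=D_\phi(1\,\|\,u(z)).$$

When $\phi'$ maps onto $\mathbb R$, the matching choice $u=(\phi')^{-1}$ gives the permissible convex loss of [2], up to scale. Other choices can create exponentially many local minima [23]. The next result shows that changing the optimizer or the output class cannot repair a loss of convexity.

**Corollary 2.** *Such a composite loss, if it has at most linear growth, can be minimized if and only if it is convex.*

**Proof.** Sufficiency follows from Corollary 1. For necessity, fix $z$ and put $p=u(z)$. By symmetry, for every $z'$,

$$pF(z')+(1-p)F(-z')=\phi(0)-\phi(p)+D_\phi(p\,\|\,u(z')),$$

so $z$ attains $L_F(p)$. If $L_F=L_{\breve F}$, then

$$pF(z)+(1-p)F(-z)=L_{\breve F}(p)\le p\breve F(z)+(1-p)\breve F(-z).$$

Since $\breve F\le F$ and $0<p<1$, this forces $F(z)=\breve F(z)$. □

For the log loss, the condition says that $u$ is log-concave. As an example, let $u$ be the average of two logistic sigmoids shifted by $\pm t$. Then $F$ differs from the logistic loss by at most $t$. As $t\to\infty$, the values of $u$ at $-t/2$, $0$ and $2t$ tend to $1/2$, $1/2$ and $1$. For large $t$, the map $u$ is thus not log-concave, and $F$ cannot be minimized.

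### 5.3 Margin Distributions

One may hope to gain from knowing the whole distribution of the margins $yH(\boldsymbol o)$ of a good LS. Let $\mu$ be a finitely supported law with rational atoms and weights and nonnegative mean, and put

$$e(\mu)=\tfrac12\inf_{\lambda>0}\int(1-\lambda z)_+\,d\mu(z).$$

This is the error guaranteed by hinge minimization followed by the choice of a threshold [24].

**Corollary 3.** *Suppose that some LS has a margin distribution within $\delta$ of $\mu$ in $W_1$, and let $\epsilon>0$. If $\delta$ is small enough, 0/1 risk $e(\mu)+\epsilon$ can be efficiently guaranteed. For no $\delta>0$ can 0/1 risk $e(\mu)-\epsilon$ be efficiently guaranteed.*

**Proof.** The loss $(1-\lambda z)_+$ is convex and Lipschitz, with signature $2\min\{p,1-p\}$. Corollary 1 gives the first claim.

For the second, we may assume that $\mu$ has a nonpositive atom, since otherwise $e(\mu)=0$. Let $\pi>0$ be the largest mass of a lower tail of $\mu$ with mean zero, splitting an atom if needed. This mass is rational. If $\pi<1$, the smallest remaining atom $t$ is positive, and $\int(1-z/t)_+\,d\mu=\pi$. If $\pi=1$, let $\lambda\to0$. In both cases, $2e(\mu)\le\pi$.

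Form one group of mass $\pi$ in which $y$ is uniform and $yZ$ is drawn independently from the normalized tail. Give each remaining atom its own group, with $y=1$ and $Z$ equal to that atom. This template has margin law $\mu$ and $v=\pi/2\ge e(\mu)$. Lemma 5 concludes. □

Ben-David et al. [7] showed that the hinge loss is essentially optimal among convex surrogates. Under the promise above, Corollary 3 makes it exactly optimal among all efficient SQ learners.

## 6 CONCLUSION

Nock and Nielsen [2] showed that permissible convex surrogates can be minimized over linear separators. We have proved a converse for continuous losses of at most linear growth. In the SQ model, whatever can be guaranteed from a bound on such a loss can already be obtained from its convex envelope, however rich the learner's output. Under P, the same is true in polynomial time for efficiently computable targets.

Three questions remain. The first is superlinear growth. If $\nu$ is biased by $x^s$ with $s>1$, the last quantity in (4) is of order $d^{(1-s)/2}$, and the scales no longer accumulate. We do not know whether nonconvex losses then become tractable. The second is whether P can be replaced by a lattice assumption. The third is quantitative: our lower bounds exclude every polynomial but involve very large constants, and the true complexity is open.

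## REFERENCES

[1] P. Bartlett, M. Jordan, and J. McAuliffe, "Convexity, Classification, and Risk Bounds," *J. Am. Statistical Assoc.*, 2006.

[2] R. Nock and F. Nielsen, "Bregman Divergences and Surrogates for Learning," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2009.

[3] V. Guruswami and P. Raghavendra, "Hardness of Learning Halfspaces with Noise," *SIAM J. Computing*, 2009.

[4] V. Feldman, P. Gopalan, S. Khot, and A. Ponnuswami, "On Agnostic Learning of Parities, Monomials, and Halfspaces," *SIAM J. Computing*, 2009.

[5] Y. Zhang, J. Lee, M. Wainwright, and M. Jordan, "Learning Halfspaces and Neural Networks with Random Initialization," arXiv:1511.07948.

[6] S. Ghoshal and R. Saket, "Hardness of Learning DNFs Using Halfspaces," arXiv:1911.06358.

[7] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the Misclassification Error Rate Using a Surrogate Convex Loss," *Proc. ICML*, 2012.

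[8] A. Daniely, N. Linial, and S. Shalev-Shwartz, "The Complexity of Learning Halfspaces Using Generalized Linear Methods," *Proc. COLT*, 2014.

[9] S. Shalev-Shwartz, O. Shamir, and K. Sridharan, "Learning Kernel-Based Halfspaces with the 0-1 Loss," *SIAM J. Computing*, 2011.

[10] A. Daniely, "Complexity Theoretic Limitations on Learning Halfspaces," *Proc. STOC*, 2016.

[11] I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren, "Hardness of Learning a Single Neuron with Adversarial Label Noise," *Proc. AISTATS*, 2022.

[12] S. Tiegel, "Hardness of Agnostically Learning Halfspaces from Worst-Case Lattice Problems," *Proc. COLT*, 2023.

[13] M. Kearns, "Efficient Noise-Tolerant Learning from Statistical Queries," *J. ACM*, 1998.

[14] V. Feldman, W. Perkins, and S. Vempala, "On the Complexity of Random Satisfiability Problems with Planted Solutions," *SIAM J. Computing*, 2018.

[15] P. Kothari, R. Mori, R. O'Donnell, and D. Witmer, "Sum of Squares Lower Bounds for Refuting Any CSP," *Proc. STOC*, 2017.

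[16] A. Sherstov, "The Intersection of Two Halfspaces Has High Threshold Degree," *SIAM J. Computing*, 2013.

[17] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer, "Approximate Resilience, Monotonicity, and the Complexity of Agnostic Learning," *Proc. SODA*, 2015.

[18] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis, "The Optimality of Polynomial Regression for Agnostic Learning under Gaussian Marginals," arXiv:2102.04401.

[19] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.

[20] B. Zadrozny and C. Elkan, "Obtaining Calibrated Probability Estimates from Decision Trees and Naive Bayesian Classifiers," *Proc. ICML*, 2001.

[21] V. Feldman, C. Guzmán, and S. Vempala, "Statistical Query Algorithms for Mean Vector Estimation and Stochastic Convex Optimization," *Proc. SODA*, 2017.

[22] M. Reid and R. Williamson, "Composite Binary Losses," *J. Machine Learning Research*, 2010.

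[23] P. Auer, M. Herbster, and M. Warmuth, "Exponentially Many Local Minima for Single Neurons," *Proc. NIPS*, 1995.

[24] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio, "Agnostically Learning Halfspaces," *SIAM J. Computing*, 2008.
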